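# Boosted Sampling by Counting: A Short Proof of the (α+β) Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-stage stochastic optimization, elements can be bought at their base cost before a random set of clients is known, or at $\sigma\ge1$ times that cost afterwards. The Boosted Sampling algorithm of Gupta, Pál, Ravi and Sinha serves the union of $\lfloor\sigma\rfloor$ sampled scenarios in advance, and augments this solution when the clients arrive. Their main theorem says that, for a sub-additive problem, this turns an $\alpha$-approximation algorithm with $\beta$-strict cost shares into an $(\alpha+\beta)$-approximation for the stochastic problem.

We derive the theorem, for the same algorithm and every real $\sigma\ge1$, from one deterministic inequality.

- *Counting:* Fix any $\lfloor\sigma\rfloor+1$ scenarios, and let each in turn be realized while the others serve as samples. A four-line count shows that the algorithm pays in total at most $\alpha+\beta$ times what any two-stage policy pays on these scenarios.
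- *Averaging:* The theorem is the expectation of this inequality.

The combinatorial ingredients are those of the original proof, but one count replaces its three probabilistic estimates. For $\alpha,\beta\ge1$, the count also gives the best ratio that the hypotheses imply for each fixed positive number of samples.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** two-stage optimization, boosted sampling, strict cost shares, leave-one-out arguments

## 1. INTRODUCTION

A planner who builds early pays low prices but may build the wrong things, while one who waits knows the demand but pays a premium. In STOCHASTIC STEINER TREE, for instance, a random set of terminals must be joined to a root. An edge costs $c_e$ before the terminals are announced and $\sigma c_e$ afterwards. The planner can only sample from the distribution of terminal sets, and wants to keep the expected total payment small.

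Gupta, Pál, Ravi and Sinha [5] showed that one rule handles many such problems: draw $\lfloor\sigma\rfloor$ scenarios, buy an approximate solution for their union, and add what is missing once the true scenario appears. Their analysis of this rule [5, Theorem 3.1] gave constant-factor approximations for stochastic STEINER TREE, FACILITY LOCATION and VERTEX COVER under arbitrary distributions.

That analysis estimates three expectations. The first is the optimal cost of serving $\sigma$ random scenarios. The second is the cost share of the realized scenario, which is bounded through an auxiliary experiment with a random index. The third is the optimal cost of serving $\sigma+1$ random scenarios, which loses a factor $(\sigma+1)/\sigma$ that the second estimate then offsets. The argument is written for integer $\sigma$, and the extension to real $\sigma$ is left to the reader.

**Our Results.** We show that the algorithm can be compared with the optimum before any distribution is introduced. A *policy* consists of one first-stage set, together with a recourse set for each scenario.

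**Informal Main Result 1.1** *Suppose the problem is sub-additive and has an $\alpha$-approximation algorithm with $\beta$-strict cost shares. Take any list of $n=\lfloor\sigma\rfloor+1$ scenarios and play $n$ separate rounds. In round $i$, scenario $i$ is realized and the others are the samples. Over these rounds, Boosted Sampling pays at most $\alpha+\beta$ times as much as any policy.*

The proof charges the algorithm's purchases to the sets of the policy, and counts how often each set is charged. Figure 1.1 shows the entire count. Choosing the list at random then gives the theorem of [5], stated below as Theorem 3.1.

| Total over the $n$ rounds | Multiplier of the policy's first-stage cost | Multiplier of each of its $n$ (uninflated) recourse costs |
|---|:---:|:---:|
| The policy pays | $n$ | $\sigma$ |
| The algorithm's first stages cost at most $\alpha$ times | $n$ | $n-1$ |
| The algorithm's second stages cost at most $\beta$ times | $\sigma$ | $\sigma$ |

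**Figure 1.1:** *The count. Since $n-1\le\sigma\le n$, the first row dominates each of the other two.*

The proof is a single chain of inequalities, and each hypothesis enters in just one line. It uses no auxiliary random process, and it never estimates an expected optimum or an expected cost share. Non-integer $\sigma$ needs no separate check.

Section 4 records two by-products, neither of which is needed for the main theorem. For $\alpha,\beta\ge1$, we find the exact worst-case ratio of the algorithm with $k\ge1$ samples, taken over all instances and subroutines that satisfy the hypotheses. In this sense $\lfloor\sigma\rfloor$ is an optimal number of samples, as was suggested in [5, Remark 3.2]. We also note that the scenarios need only be exchangeable.

**Related Work.** The closest work is [5]. The algorithm and the theorem are due to its authors, as are three observations that we reuse:

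- Pieces of a policy combine into a solution for a union of scenarios.
- The clients exclusive to different scenarios form disjoint sets.
- The realized scenario is symmetric with the samples.

Our contribution is the deterministic inequality into which these observations fit, and the shorter proof that results.

Le's survey [10] proves the general theorem by the same three estimates as [5], again for integer $\sigma$. These two proofs are the ones we have compared against, and we know of no simpler one. Other expositions of the method appear in [9, 12]. Extensions to several stages and to correlated inflation appear in [6] and in the journal article [7]. Strict cost shares come from work on rent-or-buy network design [3, 4].

Gupta, Kehne and Levin [2] give a short analysis of a related two-stage algorithm. They assume monotone augmentation costs and a $\Delta$-competitive random-order algorithm, and obtain the ratio $2\Delta$ for integer inflation. Both the algorithm and the hypotheses differ from those considered here.

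Proving a leave-one-out bound for every fixed list and averaging afterwards is a standard device. We borrow it from the permutation argument of Haussler, Littlestone and Warmuth [8] in learning theory; see also the sampling lemma of Gärtner and Welzl [1]. Here we apply it to the total cost of both stages, and to the competing policy as well.

## 2. MODEL AND NOTATION

We work in the model of [5]. A problem $\Pi$ has a finite set $U$ of *clients* and a finite set $X$ of *elements* with costs $c_x\ge0$. Write $c(F)=\sum_{x\in F}c_x$. Each client set $S$ has a family $\mathsf{Sols}(S)\subseteq2^X$ of feasible solutions, and $\mathsf{opt}(S)$ denotes the least cost of one. An $\alpha$-approximation algorithm $\mathcal A$ returns $\mathcal A(S)\in\mathsf{Sols}(S)$ with $c(\mathcal A(S))\le\alpha\,\mathsf{opt}(S)$.

As is implicit in [5], a solution for a client set also serves its subsets. This convention makes the algorithm's output feasible and plays no part in bounding its cost.

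**Definition 2.1** *The problem $\Pi$ is* sub-additive *if, whenever $F\in\mathsf{Sols}(S)$ and $F'\in\mathsf{Sols}(S')$, the union $S\cup S'$ is an admissible client set and $F\cup F'\in\mathsf{Sols}(S\cup S')$.*

The stochastic problem $\mathsf{Stoc}(\Pi)$ also specifies a real number $\sigma\ge1$ and sampling access to a distribution $\pi$ on client sets, called *scenarios*. A *policy* consists of a first-stage set $F_0$ and, for each scenario $S$, a recourse set $F_S$ with $F_0\cup F_S\in\mathsf{Sols}(S)$. It pays $c(F_0)+\sigma c(F_S)$ when $S$ is realized. Let $Z^*$ be the least expected payment of a policy when $S$ is drawn from $\pi$.

### 2.1 Cost sharing functions

For a function $\xi:2^U\times U\to\mathbb R_{\ge0}$, write $\xi(W,T)=\sum_{j\in T}\xi(W,j)$.

**Definition 2.2 ([5])** *The function $\xi$ is a* $\beta$-strict cost-sharing function *for $\mathcal A$ if it meets three conditions.*

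**P1.** $\xi(W,j)=0$ whenever $j\notin W$.

**P2. (Fairness)** $\xi(W,W)\le\mathsf{opt}(W)$ for every client set $W$.

**P3. (Strictness)** Given client sets $D\subseteq W$, a polynomial-time procedure $\mathsf{Aug}_{\mathcal A}$ extends $\mathcal A(D)$ to a member of $\mathsf{Sols}(W)$ by adding elements of total cost at most $\beta\,\xi(W,W\setminus D)$.

## 3. APPROXIMATION VIA COUNTING

This section recalls the algorithm of [5] and proves its guarantee directly from the definitions.

### 3.1 Algorithm: Boosted Sampling

**Algorithm Boost-and-Sample($\Pi$)**

1. Let $D$ be the union of $\lfloor\sigma\rfloor$ independent draws from $\pi$.
2. In the first stage, buy $\mathcal A(D)$.
3. When the scenario $S$ is revealed, buy the elements with which $\mathsf{Aug}_{\mathcal A}$ extends $\mathcal A(D)$ to a solution for $D\cup S$.

The realized scenario is drawn from $\pi$ independently of the first stage.

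**Theorem 3.1 (Gupta, Pál, Ravi and Sinha [5])** *Let $\Pi$ be sub-additive, and let $\mathcal A$ be an $\alpha$-approximation algorithm for $\Pi$ with a $\beta$-strict cost-sharing function. For every distribution $\pi$ and every real $\sigma\ge1$, the expected cost of* Boost-and-Sample($\Pi$) *is at most $(\alpha+\beta)Z^*$.*

**Proof of Theorem 3.1:** Let $n=\lfloor\sigma\rfloor+1\ge2$, and fix any scenarios $S_1,\dots,S_n$, not necessarily distinct. On these scenarios, a policy $(F_0,(F_S)_S)$ pays $na+\sigma b$ in total, where $a=c(F_0)$ and $b=\sum_ic(F_{S_i})$.

Put $W=\bigcup_lS_l$ and $W_i=\bigcup_{l\ne i}S_l$. Let $C_i$ be the algorithm's cost when $D=W_i$ and $S=S_i$. Then

$$
\begin{aligned}
\sum_{i=1}^n C_i
&\le\alpha\sum_i\mathsf{opt}(W_i)+\beta\sigma\sum_i\xi(W,W\setminus W_i)
&&\text{(approximation, strictness)}\\
&\le\alpha\sum_i\mathsf{opt}(W_i)+\beta\sigma\,\mathsf{opt}(W)
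&&\text{(fairness)}\\
&\le\alpha\,\bigl(na+(n-1)b\bigr)+\beta\,(\sigma a+\sigma b)
&&\text{(sub-additivity)}\\
&\le(\alpha+\beta)\,(na+\sigma b)
&&(n-1\le\sigma\le n).
\end{aligned}
\tag{3.1}
$$

For the second line, the sets $W\setminus W_i$ are disjoint, because a client in $W\setminus W_i$ lies in $S_i$ and in no other $S_l$. For the third, a union of one or more of the $S_l$ is served by $F_0$ together with their recourse sets, and each index $l$ takes part in $n-1$ of the unions $W_i$.

Now take an optimal policy, and draw $S_1,\dots,S_n$ independently from $\pi$. Each $C_i$ is distributed as the cost of the algorithm, and $\mathbf E[na+\sigma b]=nZ^*$. Take expectations in (3.1) and divide by $n$. ∎

**Remark 3.2** As in [5], the subroutines may be randomized. If their cost guarantees hold in expectation, let $C_i$ denote the cost averaged over their coins. The proof is unchanged. Also, the only properties of $c$ that it uses are $c\ge0$ and $c(F\cup F')\le c(F)+c(F')$.

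## 4. OTHER CONSEQUENCES

We now read two further statements off (3.1).

### 4.1 The Number of Samples

Suppose Step 1 draws $k$ samples, for a fixed integer $k\ge1$. Define

$$
\rho_k=\max\Bigl\{\alpha+\frac{\beta\sigma}{k+1},\ \ \beta+\frac{\alpha k}{\sigma}\Bigr\}.
$$

**Theorem 4.1** *Under the hypotheses of Theorem 3.1, the algorithm with $k$ samples has expected cost at most $\rho_kZ^*$. Conversely, for all $\alpha,\beta,\sigma\ge1$ and $\varepsilon>0$, there are an instance and subroutines satisfying these hypotheses for which $Z^*>0$ and the expected cost is at least $(\rho_k-\varepsilon)Z^*$.*

PROOF. The first three lines of (3.1) hold for every $n\ge2$. With $n=k+1$ they give

$$
\sum_iC_i\le\Bigl(\alpha+\frac{\beta\sigma}{k+1}\Bigr)na+\Bigl(\beta+\frac{\alpha k}{\sigma}\Bigr)\sigma b\le\rho_k\,(na+\sigma b).
$$

Taking expectations as before proves the upper bound.

For the converse we give one instance for each term of the maximum. Both are Steiner tree instances in multigraphs with a root $r$ and $N$ clients, so both are sub-additive. In both, a scenario is a single uniformly random client, and every client is at distance $1$ from $r$, so $Z^*\ge1$. The $k$ samples and the realized scenario are all distinct with probability at least $1-\binom{k+1}{2}/N$.

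*The first term.* Join $r$ to a hub by two parallel edges, of costs $1$ and $\alpha$. Join each client to the hub by parallel edges of costs $0,\beta,\beta/2,\dots,\beta/N$. Then $Z^*\le1$, and $\mathsf{opt}(W)=1$ for nonempty $W$. Hence the shares $\xi(W,j)=1/|W|$ for $j\in W$ are fair.

For nonempty $D$, let $\mathcal A(D)$ consist of the root edge of cost $\alpha$ and the free edges of the clients in $D$. To extend it to $W$, let $\mathsf{Aug}_{\mathcal A}$ buy the edge of cost $\beta/|W|$ for each new client. Let $\mathcal A(\emptyset)=\emptyset$, and extend this to a nonempty $W$ by an optimal solution, at cost $1\le\beta$. The hypotheses hold, and when the draws are distinct the algorithm pays $\alpha+\beta\sigma/(k+1)$.

*The second term.* Join each client to $r$ by three parallel edges, of costs $1$, $\alpha$ and $\beta$. Buying nothing in advance shows that $Z^*\le\sigma$. Since $\mathsf{opt}(W)=|W|$, the shares $\xi(W,j)=1$ for $j\in W$ are fair. Let $\mathcal A$ buy the edge of cost $\alpha$ for each of its clients, and let $\mathsf{Aug}_{\mathcal A}$ buy the edge of cost $\beta$ for each new client. The hypotheses hold, and when the draws are distinct the algorithm pays $\alpha k+\beta\sigma=(\beta+\alpha k/\sigma)\,\sigma$.

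Choose the instance for the larger term, and take $N$ large enough. □

For $\alpha,\beta\ge1$, we have $\rho_k\le\alpha+\beta$ exactly when $k\le\sigma\le k+1$. If $\sigma$ is not an integer, then $\lfloor\sigma\rfloor$ is therefore the unique minimizer of $\rho_k$, and its ratio is strictly below $\alpha+\beta$. If $\sigma$ is an integer, the minimum equals $\alpha+\beta$. It is attained at $k=\sigma$ and, when $\sigma\ge2$, also at $k=\sigma-1$.

**Remark 4.2** The subroutines in these examples are deliberately wasteful. They show that no better ratio follows from the hypotheses of Theorem 3.1 alone. Better ratios for particular subroutines remain possible.

### 4.2 Exchangeable Scenarios

A random list of scenarios is *exchangeable* if permuting it does not change its distribution. Drawing without replacement from a fixed collection gives an example.

**Corollary 4.3** *Let $\Pi$ and $\mathcal A$ be as in Theorem 3.1, and let $S_1,\dots,S_n$ be exchangeable with common marginal $\pi$, where $n=\lfloor\sigma\rfloor+1$. Let $\widehat Z$ be the least average payment of a policy on this list, the policy being chosen with the list known. If the algorithm uses $S_1,\dots,S_{n-1}$ as its samples and $S_n$ is realized, then its expected cost is at most*

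$$
(\alpha+\beta)\,\mathbf E[\widehat Z]\le(\alpha+\beta)\,Z^*.
$$

PROOF. Inequality (3.1) holds for every list and every policy, so $\sum_iC_i\le(\alpha+\beta)\,n\widehat Z$. By exchangeability, each $C_i$ has the same expectation as the algorithm's cost $C_n$. This gives the first bound.

The second is the familiar downward bias of a sample optimum [11]. The value $\widehat Z$ is at most the average payment on the list of an optimal policy for $\pi$, and that average has expectation $Z^*$. □
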